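# How many local searches are needed to enumerate the local minima of a Gaussian process?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard way to enumerate the local minima of a black-box function is multistart, which runs a local descent from many initial points. We determine its cost, up to constant factors, when the function is a Gaussian process (GP). For every dimension $d\ge2$ and a broad class of smooth kernels, the density of local minima whose basin of attraction has volume at most $v$ is of order $v^{5/2}$. Consequently, finding all local minima in a region of volume $N$ with failure probability $\delta$ takes order $N^{7/5}\delta^{-2/5}$ descents, and no set of initial points chosen in advance does better. We also obtain the exponents for Matérn kernels. For the Matérn-5/2 kernel the cost is of order $N^2/\delta$, and the expected number of descents is infinite. Choosing the initial points actively reduces the expected cost to $N\,\mathrm{polylog}(N/\delta)$.

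## 1. Introduction

The local minima of an energy function are the stable states of a physical system, and applications often need the complete list. Inatsu, Sugita, Toyoura and Takeuchi [8] posed this enumeration problem for functions modeled by a GP and designed an active learning method for it. To know what such methods can gain, one needs the cost of the classical alternative, multistart, which also underlies random structure search in materials science [13].

Multistart finds a minimum when an initial point falls in its basin of attraction. If there were $N$ basins of comparable volume, about $N\log N$ descents would suffice. The true cost is governed by the smallest basins. These are hard to analyze, because a basin is a global object defined by a nonlinear flow and may have long thin arms.

In this paper we find the lower tail of the basin volume for GPs, and from it the complexity of multistart. For smooth kernels and $d\ge2$, the tail exponent depends on neither the kernel nor the dimension.

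**Related works.** The guarantees in [8] concern termination and correct classification up to a tolerance. Li et al. [9] study posterior inference for the extrema of a univariate function.

In the theory of multistart, the distribution of basin volumes is usually postulated. Boender and Rinnooy Kan [4] derive stopping rules from a prior on the volumes. Garnier and Kallel [6] analyze models in which the volumes are equal or uniform on a simplex, and the latter gives a quadratic cost. Basin volumes have been measured for atomic clusters [11] and analyzed for coupled oscillators [7]. Flow convergence on Gaussian surfaces is studied in [15]. For the logarithmic potential of the Gaussian entire function, all basins have the same area [12].

When $d=1$, a basin is the interval between consecutive maxima. Our exponents for smooth and Matérn-5/2 kernels then agree with the zero-spacing asymptotics of Longuet-Higgins [10]. When $d\ge2$, short-range correlations of critical points are known [3], but they do not determine basin volumes. We know of no earlier determination of the tail exponent for a stationary GP in any dimension $d\ge2$.

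**Our contribution.** We prove matching upper and lower bounds for the density of small basins (Theorem 4.1) and for the failure probability of multistart (Theorem 4.2). The lower bound holds for every design chosen in advance. The upper bound with exponent $5/2$ extends to any $C^4$ function after a random quadratic perturbation (Theorem 4.3).

The main new ingredients are two deterministic estimates of basin volume, Lemmas A.1 and B.1. Their proofs use the classical Lyapunov–Perron and invariant cone methods, and a divergence identity of the kind used in [12, 14].

## 2. Preliminaries

**Problem setting.** Let $f$ be a centered stationary GP on $\mathbb R^d$ with kernel $k$. We assume one of the following.

- **(K1)** $k$ is a Matérn kernel, with spectral density proportional to $(\omega_0^2+|\omega|^2)^{-\nu-d/2}$. Here $\nu>2$ and $\nu\ne3$, and also $\nu\neq4$ if $d=1$.
- **(K2)** $f$ has $C^4$ paths and a spectral density that is positive on some open set. In this case we put $\nu=\infty$. The Gaussian kernel is an example.

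Define
$$
\theta=\min\{\max\{2\nu-4,\ 3\nu-7\},\ \theta_\infty\},\qquad
\theta_\infty=\begin{cases}5,&d=1,\\ 5/2,&d\ge2.\end{cases}
$$
Positive constants $c,C$ depend only on $d$ and $k$ unless stated otherwise, and $\asymp$ denotes equality up to such constants.

Let $S=\{m:\nabla f(m)=0,\ \nabla^2f(m)\succ0\}$. Almost surely $f$ has no degenerate critical point [1, Proposition 2.1], so $S$ is the set of all local minima. The task is to find $S\cap\mathcal X$, where $\mathcal X=[0,R]^d$ and $R\ge1$. Put $N=R^d$ and $D=[-1,R+1]^d$. The expected size of $S\cap\mathcal X$ is proportional to $N$.

**Definition 2.1 (Basins).** Let $\Phi_t$ be the flow of $\dot x=-\nabla f(x)$. The basin of $m\in S$ is $B(m)=\{x:\Phi_t(x)\to m\}$, and $V(m)$ is its volume. Let $V^\circ(m)\le V(m)$ be the volume of the set of points of $B(m)$ whose forward orbit stays within distance one of $m$. Define
$$
\Lambda(v)=\mathbb E\,\#\{m\in S\cap[0,1)^d:V(m)\le v\},
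$$
and define $\Lambda^\circ(v)$ in the same way with $V^\circ$.

**GP derivatives.** If $\nu<3$, put $q=2$ and $\kappa=\nu-2$. Otherwise put $q=3$ and $\kappa=(\theta-2)/3$. Let $J(x)=(\nabla f(x),\dots,\nabla^qf(x))$.

The Fourier transform of a nonzero compactly supported distribution is analytic, so it cannot vanish on an open set. By the spectral representation, $J(0)$ and $(J(0),J(x))$, $x\ne0$, are therefore nondegenerate. The covariance between $J(0)$ and $J(x)$ tends to zero as $|x|\to\infty$, by the Riemann–Lebesgue lemma.

Let $\varphi$ be the density of $J(0)$. Write $\mathbb P_j,\mathbb E_j$ for conditioning on $J(0)=(0,j)$, where $j$ collects the derivatives of orders $2,\dots,q$. The Hessian component of $j$ is $H$, with eigenvalues $\lambda_1\le\dots\le\lambda_d$, and $e$ is a unit eigenvector for $\lambda_1$. If $q=3$, then $a=a(j)$ denotes the third derivative in direction $e$.

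Put $\Omega_l(s)=\sup_{|x|\le s}\|\nabla^lf(x)-\nabla^lf(0)\|$. The increments of $\nabla^qf$ have standard deviation at most $C|x-x'|^\kappa$. Dudley's bound and Gaussian concentration [5] give
$$
(\mathbb E_j\,\Omega_q(s)^p)^{1/p}\le C_p(1+|j|)s^\kappa\qquad(s\le1,\ p\ge1). \tag{2.1}
$$
Indeed, conditioning only reduces variances, and the Cauchy–Schwarz inequality controls the increments of the conditional mean. The same argument applies when we condition on another vector of linear functionals whose covariance is bounded above and below.

We use the weighted Kac–Rice formula ([1, Theorem 2.2 and Section 7], [2, Chapter 6]). For $G\ge0$,
$$
\mathbb E\sum_{m\in S}G(m,f(m+\cdot))=\int_{\mathbb R^d}\int_{H\succ0}\det H\ \varphi(0,j)\,\mathbb E_jG(x,f)\,dj\,dx. \tag{2.2}
$$
Both sides define measures, so the formula extends from continuous to Borel weights. Its two-point version is the corresponding formula for the zeros of $(\nabla f(x),\nabla f(x'))$, $x\ne x'$. Finally, writing $H=O\,\mathrm{diag}(\lambda)O^\top\succ0$ with $O$ orthogonal, we have
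$$
\det H\,dH=c\prod_i\lambda_i\prod_{i<l}(\lambda_l-\lambda_i)\,d\lambda\,dO\ \le\ c\prod_i\lambda_i^{\,i}\,d\lambda\,dO. \tag{2.3}
$$

## 3. Enumeration methods

### 3.1. Passive multistart

A *passive design* is a deterministic or random sequence $x_1,x_2,\dots$ in $\mathbb R^d$ that is independent of $f$. Grids and low-discrepancy sequences are examples. The *uniform design* consists of independent uniform points of $D$. A descent from $x_i$ finds $m$ if $x_i\in B(m)$. Let $T$ be the least $n$ such that the first $n$ descents find every point of $S\cap\mathcal X$.

### 3.2. Active selection of initial points

For comparison, we analyze a standard exclusion scheme. Fix $\beta\in(0,\min\{1,\nu-2\})$ and $\delta\le1/2$. Put $L=C\sqrt{\log(N/\delta)}$ and $u=c\sqrt{\delta/N}$, with $C$ large and $c$ small.

**Algorithm 1.**

1. Divide $\mathcal X$ into $\lceil R\rceil^d$ equal cubes.
2. Let $\ell$ be the current diameter of the cubes. Discard each cube whose center has $|\nabla f|>L\ell$.
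3. If $\ell>(u/2L)^{1/\beta}$, split each remaining cube into $2^d$ cubes and return to step 2. Otherwise start a descent from each remaining center.

**Proposition 3.1.** Algorithm 1 finds all of $S\cap\mathcal X$ with probability at least $1-\delta$. In expectation it uses $O(N\log^{d/2}(N/\delta))$ descents and $O(N\log^{d/2+1}(N/\delta))$ further gradient evaluations.

*Proof.* By Gaussian concentration and a union bound over unit cubes, with probability at least $1-\delta/2$ the norm and the $\beta$-Hölder constant of $\nabla^2f$ on $D$ are at most $L$. By (2.2) and (2.3), the probability that some $m\in S\cap\mathcal X$ has $\lambda_1\le u$ is at most $CNu^2\le\delta/2$.

Outside these two failure events, a cube containing $m$ is never discarded. Also $\nabla^2f\succeq(u/2)I$ on the ball of radius $(u/2L)^{1/\beta}$ about $m$, so this ball lies in $B(m)$ and $m$ is found. Each center passes step 2 with probability at most $C(L\ell)^d$. Hence at most $CNL^d$ cubes remain at each level in expectation, and there are $O(\log(N/\delta))$ levels. ∎

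## 4. Theoretical results

**Theorem 4.1 (Small basins).** For $0<v\le1$,
$$
c\,v^\theta\le\Lambda(v)\le\Lambda^\circ(v)\le C\,v^\theta .
$$
The upper bound holds for all $v>0$.

The exponent $5/2$ has a geometric explanation. Near a perturbed monkey saddle $\mathrm{Re}(x_1+ix_2)^3$ (Thom's elliptic umbilic), three saddles can enclose a minimum at distance of order $r$. This requires two Hessian eigenvalues of order $r$, and such minima have density $r^5$ by (2.3). We prove that the whole basin can then have volume $O(r^2)$, and that no other degeneracy produces small basins more often. Rough Matérn paths can also enclose a minimum by oscillating in a single direction. For $d\ge2$, this second mechanism dominates when $\nu<19/6$.

The upper bound is proved in Appendix A. The lower bound follows from the next lemma, proved in Appendices B and C.

**Lemma 4.1.** There are constants $v_0,s>0$ with the following property. For each $v\le v_0$ there is a subset $S_v\subset\{m\in S:V(m)\le v\}$, with membership of $m$ determined by $f(m+\cdot)$, whose intensity $\iota$ and pair intensity $\iota_2$ satisfy:

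- (a) $\iota\asymp v^\theta$.
- (b) $\int_{|x|\le s}\iota_2(x)\,dx\le C\iota$, and $\iota_2(x)\le C\iota^2$ for $|x|>s$.
- (c) $\iota_2(x)/\iota^2\to1$ as $v\to0$ and $|x|\to\infty$ jointly.

**Theorem 4.2 (Complexity of multistart).** Let $N,n\ge1$.

1. For the uniform design, $\mathbb P(T>n)\le C\min\{1,\ N^{1+\theta}n^{-\theta}\}$.
2. For every passive design, $\mathbb P(T>n)\ge c\min\{1,\ N^{1+\theta}n^{-\theta}\}$.
3. If $N\to\infty$ and $n=o(N^{1+1/\theta})$, then $\mathbb P(T>n)\to1$ for any passive designs.

*Proof.* The set defining $V^\circ(m)$ lies in $D$ when $m\in\mathcal X$. Hence, for the uniform design,
$$
\mathbb P(T>n)\le\mathbb E\sum_{m\in S\cap\mathcal X}e^{-nV^\circ(m)/|D|}=N\int_0^\infty e^{-t}\Lambda^\circ(t|D|/n)\,dt\le CN(N/n)^\theta .
$$

For the lower bounds, condition on the design. Let $Y=\#(S_v\cap\mathcal X)$, and let $Y'$ count the points of $S_v\cap\mathcal X$ missed by the first $n$ descents. Apply (2.2) with the weight $\mathbf 1\{m\in S_v,\ x_i\in B(m)\}$. Integration over the location of $m$ produces the basin volume, so $x_i$ finds a point of $S_v$ with probability at most $v\iota$. Together with Lemma 4.1(b), this gives
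$$
\mathbb EY=N\iota,\qquad\mathbb E(Y-Y')\le nv\iota,\qquad\mathbb EY^2\le CN\iota+C(N\iota)^2 .
$$
Take $v=\min\{v_0,N/(2n)\}$. Then $\mathbb EY'\ge N\iota/2$, and
$$
\mathbb P(T>n)\ge\mathbb P(Y'\ge1)\ge(\mathbb EY')^2/\mathbb EY^2\ge c\min\{1,Nv^\theta\}.
$$
This proves part 2.

For part 3, choose $v\to0$ with $Nv^\theta\to\infty$ and $nv/N\to0$. Lemma 4.1(b) and (c) give $\mathbb EY^2\le CN\iota+(1+o(1))(N\iota)^2$. Thus $Y/(N\iota)\to1$ in probability, while $\mathbb E(Y-Y')=o(N\iota)$. ∎

**Corollary 4.1.** For $\delta$ below a constant, the least number of passive descents that achieves failure probability at most $\delta$ is $\asymp N^{1+1/\theta}\delta^{-1/\theta}$. For the uniform design and $p>0$, $\mathbb ET^p$ is finite if and only if $p<\theta$.

This follows directly from parts 1 and 2. For common kernels and $d\ge2$, it reads as follows.

| Kernel | $\theta$ | Descents needed | Moments of $T$ |
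|---|---|---|---|
| Matérn, $\nu=5/2$ | $1$ | $N^2\delta^{-1}$ | infinite mean |
| Matérn, $\nu\ge19/6$, or Gaussian | $5/2$ | $N^{7/5}\delta^{-2/5}$ | finite variance, infinite third moment |

The upper bound in the last row does not need a Gaussian model.

**Theorem 4.3 (Perturbed deterministic functions).** Let $d\ge2$, and let $g\in C^4(\mathbb R^d)$ have derivatives of orders two to four bounded by $L$ on $D$. Let $f(x)=g(x)+\xi^\top x+x^\top Ax/2$, where $A$ is symmetric and the entries $\xi_i$ and $A_{il}$, $i\le l$, are independent and uniform on $[-\sigma,\sigma]$. Then the uniform design satisfies
$$
\mathbb P(T>n)\le C(d,L,\sigma)\,N^{7/2}n^{-5/2}.
$$

The proof is at the end of Appendix A.

## 5. Conclusion

We determined the order of the number of descents that multistart needs to enumerate the local minima of a GP. Active selection of the initial points saves a polynomial factor in the size of the domain, and it replaces a power of $1/\delta$ by a power of $\log(1/\delta)$.

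The results concern exact gradient flow in fixed dimension. The lower bounds apply to methods that discover minima only as endpoints of descents, and not to methods that read them off a fitted model. We have not treated the borderline values of $\nu$ excluded in (K1).

# Appendix

## A. Proofs of the upper bounds

**Lemma A.1.** Let $F\in C^2$ satisfy $\nabla F(0)=0$ and $\nabla^2F(0)=H=\mathrm{diag}(\lambda)$, where $0<\lambda_1\le\dots\le\lambda_d\le1$. Let $\Omega_2$ and $V^\circ$ refer to $F$ at the origin, and let $L\ge1$.

(a) Let $\gamma\in(0,1]$ and $r_i=\lambda_i^{1/\gamma}$. If $\Omega_2(s)\le L\lambda_i(s/r_i)^{\gamma/2}$ for all $i$ and $s\le r_i$, then
$$V^\circ\ge cL^{-2d/\gamma}(\det H)^{1/\gamma}.$$

(b) Suppose that $\Omega_2(s)\le Ls$ for $s\le1$, and that $\partial_1F(te_1)\ge\lambda_1t/2$ for $0\le t\le b$, where $b\le1$. Then $V^\circ\ge b$ if $d=1$, and if $d\ge2$,
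$$V^\circ\ge cL^{-2d}\min\{b,\sqrt{\lambda_1\lambda_2}\}\,\lambda_2\cdots\lambda_d.$$

The constants depend only on $d$ and $\gamma$.

*Proof.* Part (b) with $d=1$ is immediate. We treat the other cases together. Put $\mu_i=\lambda_i$, except that in (b) we take $\gamma=1$ and
$$\mu_1=\max\{\lambda_1,\min\{b,\sqrt{\lambda_1\lambda_2}\}\}\le\lambda_2.$$
Define
$$
r_i=\mu_i^{1/\gamma},\qquad t_i=1/\mu_i,\qquad w_i(t)=r_ie^{-\mu_it/2},\qquad w=\max_iw_i.
$$
In both parts, $\Omega_2(s)\le L\mu_i(s/r_i)^{\gamma/2}$ for $s\le r_i$. Let $\alpha=(\epsilon/L)^{2/\gamma}$, where $\epsilon$ is a small constant. Using the index that attains the maximum in $w$, we get
$$
\Omega_2(\alpha w(t))\le\epsilon\sum_l\mu_le^{-\gamma\mu_lt/4},\qquad\Omega_2(\alpha w)\,w\le\epsilon\sum_l\mu_lw_l. \tag{A.1}
$$

*Step 1: prescribing coordinate $i$ at time $t_i$.* We claim that for all $i,l$ and $0\le t\le t_1$,
$$
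\Big|\int_{t_i}^te^{-\lambda_i(t-s)}\mu_lw_l(s)\,ds\Big|\le Cw(t). \tag{A.2}
$$
If $t\le t_i$, the exponential is at most $3$, and $\int_t^\infty\mu_lw_l=2w_l(t)$. If $t>t_i$, then $i\ge2$ and $\lambda_i=\mu_i$. When $\mu_l\le\mu_i$, the integral is at most $\mu_lw_l(t)/(\mu_i-\mu_l/2)\le2w_l(t)$. When $u=\mu_l/\mu_i>1$, we have for $s\ge t_i$
$$
\mu_lw_l(s)\le u^{1+1/\gamma}e^{-(u-1)/2}\mu_iw_i(s)\le C\mu_iw_i(s),
$$
which reduces the claim to $l=i$.

Let $g(x)=Hx-\nabla F(x)$. It vanishes at $0$ and is $\Omega_2(s)$-Lipschitz on the ball of radius $s$. For $|\xi_i|\le c\alpha r_i$, consider
$$
x_i(t)=\xi_ie^{-\lambda_i(t-t_i)}+\int_{t_i}^te^{-\lambda_i(t-s)}g_i(x(s))\,ds,\qquad0\le t\le t_1 .
$$
The first terms form a vector of norm at most $\alpha w/2$. By (A.1) and (A.2), the right side maps $\{|x|\le\alpha w\}$ into itself and is a contraction in the norm $\sup|x|/w$. Its fixed point is an orbit with $x_i(t_i)=\xi_i$ for every $i$.

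*Step 2: volume.* Let $E$ be the compact set of initial points whose orbits satisfy $|x(t)|\le\alpha w(t)$ on $[0,t_1]$ and $x_1(t_1)\ge0$. By Step 1, the image of $E$ under the $C^1$ map $\Psi:x(0)\mapsto(x_i(t_i))_i$ contains half of the box $\prod_i[-c\alpha r_i,c\alpha r_i]$. Since $H\succeq0$, (A.1) gives
$$\|D\Phi_t\|\le\exp\int_0^t\Omega_2(\alpha w(s))\,ds\le C$$
on $E$ for $t\le t_1$. Each row of $D\Psi$ is thus bounded, and the area formula yields $|E|\ge c\alpha^dr_1\cdots r_d$.

*Step 3: convergence.* It remains to show that orbits from $E$ stay in the unit ball after time $t_1$ and converge to $0$. Note that $w\le Cr_1$ on $[t_1/2,t_1]$. In (a), $|x(t_1)|\le C\alpha r_1$ and $\Omega_2(C\alpha r_1)\le\lambda_1/2$, so $|x|$ decreases exponentially from then on.

In (b), let $x'=(x_2,\dots,x_d)$. Then $\frac d{dt}|x'|\le-\lambda_2|x'|+L|x|^2$. Integrating over $[t_1/2,t_1]$ gives
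$$
|x'(t_1)|\le C\alpha\mu_1e^{-\lambda_2/(2\mu_1)}+CL\alpha^2\mu_1^2/\lambda_2\le C\alpha\mu_1^2/\lambda_2\le C\alpha\lambda_1 .
$$
Hence $x(t_1)\in K_{C\alpha}$, where $K_s=\{-s\lambda_1\le x_1\le s\mu_1,\ |x'|\le s\lambda_1\}$. For $0<s\le C\alpha$ we have $Ls\le1/8$, and the flow points strictly inward on each face of $K_s$:

- On $|x'|=s\lambda_1$, we have $\frac d{dt}|x'|\le-s\lambda_1\lambda_2+2Ls^2\mu_1^2<0$.
- On $x_1=-s\lambda_1$, we have $\dot x_1\ge s\lambda_1^2-2Ls^2\lambda_1^2>0$.
- On $x_1=s\mu_1$, we have $\partial_1F(x_1e_1)\ge\lambda_1x_1/2$. This is the hypothesis if $\mu_1\le b$, and it follows from the bound on $\Omega_2$ if $\mu_1=\lambda_1$. So $\dot x_1\le-s\lambda_1\mu_1/2+2Ls^2\mu_1\lambda_1<0$.

The gauge of these nested sets is therefore a strict Lyapunov function, and the orbit converges to $0$. ∎

**Proof of the upper bound in Theorem 4.1.** Call a random variable $M\ge1$ *tame* if $\mathbb E_jM^p\le C_p(1+|j|)^{C_p}$ for all $p$, uniformly in $v$. Below, $M$ denotes tame variables that may change from line to line. Under $\mathbb P_j$, we apply Lemma A.1 to $f/(1+|j|)$ in the eigenbasis of $H$. This rescaling does not change the basins and costs only tame factors. Put $\Pi=\lambda_2\cdots\lambda_d$, with $\Pi=1$ if $d=1$.

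Suppose first that $\nu<3$. Part (a) applies with $\gamma=\kappa$ and
$$
L=1+\sum_i\sum_{l\ge0}2^{(l+1)\kappa/2}\,\Omega_2(2^{-l}r_i)/r_i^\kappa,
$$
which is tame by (2.1). Thus $V^\circ\le v$ implies
$$Q_1:=(\lambda_1\Pi)^{1/\kappa}\le Mv.$$

Suppose now that $\nu>3$. Orient $e$ so that $a\ge0$. Apply part (b) with $L=1+\sup_{|x|\le1}\|\nabla^3f\|$ and the largest admissible $b$. If $V^\circ\le v$, then either $b\le Mt_0$, where $t_0=v/\Pi$, or $d\ge2$ and
$$Q_2:=\sqrt{\lambda_1\lambda_2}\,\Pi\le Mv.$$

Consider the first alternative. If $b<1$, then $\partial_ef(be)=\lambda_1b/2$, and Taylor's formula gives $\lambda_1+ab\le b\,\Omega_3(b)$. Summing (2.1) over dyadic scales shows that
$$\Omega_3(t)\le Mt_0^\kappa(1+t/t_0)^2\quad\text{for all }t\le1.$$
Hence $\lambda_1\le Mt_0^{1+\kappa}$ and $a\le Mt_0^\kappa$, so that
$$Q_3:=\max\{\lambda_1^{1/(1+\kappa)},|a|^{1/\kappa}\}\,\Pi\le Mv.$$
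If $b=1$, then $\Pi\le Mv$, and the same conclusion holds.

Let $\pi(dj)=\mathbf 1\{H\succ0\}\det H\,e^{-c|j|^2}dj$. We use (2.3) to bound $\pi(Q_i\le u)$ for $u>0$.

- For $Q_1$, integration over $\lambda_1\le u^\kappa/\Pi$ gives at most $u^{2\kappa}\Pi^{-2}$. Here $2\kappa=\theta$, and the remaining weight is $\prod_{i\ge2}\lambda_i^{i-2}$.
- For $Q_2$, substitute $\lambda_1=t\lambda_2$ with $0<t\le1$. Then $\lambda_1\lambda_2^2\,d\lambda_1d\lambda_2=t\lambda_2^4\,dt\,d\lambda_2$. Integration over $\lambda_2$ gives at most $u^{5/2}$ times the weight $t^{-1/4}\prod_{i\ge3}\lambda_i^{i-5/2}$.
- For $Q_3$, integration over $a$ and $\lambda_1$ gives at most $C(u/\Pi)^{2+3\kappa}$. Here $2+3\kappa=\theta$, and the remaining weight is $\prod_{i\ge2}\lambda_i^{i-\theta}$, whose exponents are at least $-1/2$.

All the remaining weights are integrable against the Gaussian factor. Since $\pi$ is finite, and $\theta\le5/2$ when $d\ge2$, we obtain $\pi(Q_i\le u)\le Cu^\theta$ in each relevant case. Markov's inequality gives
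$$\mathbb P_j(Q_i\le Mv)\le C(1+|j|)^C\min\{1,(v/Q_i)^{\theta+1}\}.$$
Inserting this in (2.2) and summing over dyadic values of $Q_i/v$ yields $\Lambda^\circ(v)\le Cv^\theta$. ∎

**Proof of Theorem 4.3.** Here constants depend on $d,L,\sigma$. At a minimum $m\in\mathcal X$, orient $e$ so that $a\ge0$. Then $\partial_ef(m+te)\ge\lambda_1t-Ct^3$ for $0\le t\le1$. Lemma A.1(b), applied to $f/C$ with $b=c\sqrt{\lambda_1}$, gives $V^\circ(m)\ge cQ_2$.

Condition on $A$ and apply the area formula to $x\mapsto-\nabla g(x)-Ax$. Since $\xi$ has a bounded density, the expected number of minima in $\mathcal X$ with $Q_2\le u$ is at most
$$
C\int_{\mathcal X}\mathbb E\big[\det H_x\,\mathbf 1\{H_x\succ0,\ Q_2(H_x)\le u\}\big]dx,\qquad H_x=\nabla^2g(x)+A.
$$
The matrix $H_x$ has bounded density and bounded support. By the computation for $Q_2$ above, this expression is at most $CNu^{5/2}$. The proof of Theorem 4.2(1) now applies. ∎

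## B. Construction of small basins

We distinguish three cases. In each we fix a number $h$ of nearly flat directions, a norm $\|\cdot\|_*$ on functions on a ball $U$, and an exponent $\beta$.

| Case | Range | $h$ | Norm |
|---|---|---|---|
| I | $\theta<\theta_\infty$ | 1 | $C^{2,\beta}$ if $\nu<3$, and $C^3$ if $\nu>3$ |
| II | $d\ge2$, $\theta=5/2$ | 2 | $C^3$ |
| III | $d=1$, $\theta=5$ | 1 | $C^4$ |

Take $\beta\in((\nu-2)/2,\nu-2)$ if $\nu<3$, and $\beta=1$ otherwise. In Case I the kernel is Matérn, $q<\nu<q+1$, and $\beta\le\nu-2<2\beta$.

Write $x=(z,y)\in\mathbb R^h\times\mathbb R^{d-h}$, and identify $\mathbb R^2$ with $\mathbb C$. Let $P=0$ if $h=1$, and $P(z)=\mathrm{Re}\,z^3/3$ if $h=2$. Define
$$
f_0(z,y)=P(z)-\frac{|z|^4}4+\frac1d\Big(\frac{|y|^2}2-\frac{|y|^4}4\Big).
$$
Let $U$ be a closed ball about the origin, of radius at least one, with $f_0\le-1$ on $\partial U$. We take the norms to be rotation invariant.

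At a critical point of $f_0$, either $z=0$, or $h=2$ and $z^3=1$. These contribute $0$ and $-4$ to $\Delta f_0$, respectively. Also either $y=0$ or $|y|=1$, which contribute $(d-h)/d$ and $-2/d$. Therefore
$$\Delta f_0<0\quad\text{at every critical point other than the origin.} \tag{B.1}$$

**Lemma B.1.** There are $\eta,r_0,C>0$ such that the following holds for $r\le r_0$. Let $F\in C^2(\mathbb R^d)$ satisfy $\|F-f_0\|_*\le\eta$, $\nabla F(0)=0$ and $\nabla^2F(0)=\mathrm{diag}(\lambda)$, where $0<\lambda_1\le\dots\le\lambda_d$. Assume, according to the case,

- (I) $\lambda_1\le r^{\nu-2}$ and $\pm\partial_1F(\pm re_1)\le-r^{\nu-1}$;
- (II) $\lambda_2\le r$;
- (III) $\lambda_1\le r^2$ and $|F'''(0)|\le r$.

Then the basin $B$ of the origin has volume at most $Cr^h$.

*Proof.* In Case III we have $F''''\le-5$ on $U$. Hence $\pm F'(\pm2r)\le(2+2-20/3)r^3<0$, and $B\subset(-2r,2r)$.

For the other cases we choose small constants $\epsilon,s,\eta,r_0$, in this order. Let $B_0\subset B$ consist of the points whose forward orbit stays in $\{|x|\le s\}$.

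*Step 1: $|B|\le C|B_0|$.* The set $B$ is connected and $F\ge F(0)$ on it, so $B\subset U$. An orbit from $B\setminus B_0$ crosses the shell $s/2\le|x|\le s$, where $|\nabla F|\ge c$. Thus $F-F(0)\ge cs/2$ on $B\setminus B_0$. For small $\eta$, this set therefore lies in $U\cap\{f_0\ge cs/4\}$.

By (B.1) and compactness, there is a constant $K$ with $\Delta f_0-K|\nabla f_0|^2<0$ on the latter set. For small $\eta$ it follows that
$$
\mathrm{div}(e^{-KF}\nabla F)=e^{-KF}(\Delta F-K|\nabla F|^2)\le-c\quad\text{on }B\setminus B_0 .
$$
The bounded open set $B$ satisfies $\Phi_t(B)=B$. Differentiating $\int_{\Phi_t(B)}e^{-KF}$ in $t$ gives $\int_B\mathrm{div}(e^{-KF}\nabla F)=0$. The integrand is bounded on $B_0$, so $|B\setminus B_0|\le C|B_0|$.

*Step 2: invariant cones.* Put $\zeta=1/(4d)$. We have $\nabla^2F(0)=\mathrm{diag}(H_z,H_y)$ with $\|H_z\|\le r^\beta$ and $H_y\succeq2\zeta I$. Let $\delta=(\delta_z,\delta_y)$ be the difference of two orbits $x,\tilde x$ in $B_0$. Then
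$$
|\dot\delta_z|\le\omega|\delta|,\qquad\tfrac d{dt}|\delta_y|\le-2\zeta|\delta_y|+\omega|\delta|, \tag{B.2}
$$
where $\omega=r^\beta+C\max\{|x|,|\tilde x|\}^\beta\le\zeta/4$. Hence the cone $|\delta_y|\le|\delta_z|$ is forward invariant, and outside it $|\delta_y|$ decays at rate at least $\zeta$.

Take $\tilde x=0$, and let $\sigma\in[0,\infty]$ be the first time at which $|y|\le|z|$. This inequality persists after $\sigma$. Up to time $\sigma$, both $|y|$ and $|z|$ are at most $se^{-\zeta t}$.

For $r\le\rho\le2s$, let $E_\rho\subset B_0$ consist of the points with $|z(t)|\le\rho$ for all $t\ge\sigma$. Their orbits satisfy $|x(t)|\le2(se^{-\zeta t}+\rho)$ for all $t$. Put $\tau=\zeta^{-1}\log(1/\rho)$. For two such orbits, $\int_0^\tau\omega\le C$. If they start with the same $y$, their difference stays in the cone, and (B.2) gives
$$
|\delta_z(0)|\le C|\delta_z(\tau)|. \tag{B.3}
$$
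Since $|z(\tau)|\le4\rho$, every slice $\{y=\mathrm{const}\}$ of $E_\rho$ has diameter at most $C\rho$. Therefore
$$|E_\rho|\le C\rho^h. \tag{B.4}$$

*Step 3: Case I.* By (B.4), it suffices to show that $B_0=E_{2r}$. Otherwise some orbit has times $\sigma\le t_1<t_2$ with $|z(t_1)|=2r$, $|z(t_2)|=r$, and $r<|z|<2r$ in between.

On this interval $|x|\le3r$, so (B.2) gives $|\dot z|\le Cr^{1+\beta}$ and $t_2-t_1\ge cr^{-\beta}$. The second inequality in (B.2) then gives $|y(t_2)|\le Cr^{1+\beta}$. The mixed block of the Hessian is $O(r^\beta)$ here, so
$$
|\partial_1F(x(t_2))-\partial_1F(z(t_2),0)|\le Cr^{1+2\beta}<r^{\nu-1}.
$$
By hypothesis (I), $|z|$ is strictly increasing at $t_2$. This is a contradiction.

*Step 4: Case II, location of the three arms.* Since $s$ and $\eta$ are small, $\|\nabla^3F-\nabla^3P\|\le\epsilon$ on $|x|\le s$. Put $r_1=r/\epsilon$ and $r_2=r/\epsilon^2$. The constants in $O(\cdot)$ below depend only on $d$. When $t\ge\sigma$ and $|z|\ge r_1$,
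$$
\dot z=-\bar z^2+O(\epsilon|z|^2),\qquad\tfrac d{dt}z^3=-3|z|^4(1+O(\epsilon)).
$$
Suppose that $t\ge\sigma$ and $|z(t)|\ge r_2$. Integrate the second equation from $t$ until $|z|$ first equals $r_1$. Since $r_1^3\le\epsilon^3|z(t)|^3$, we get $\arg z(t)^3=O(\epsilon)$. Thus $z(t)$ lies within angle $O(\epsilon)$ of one of the three rays $\{z^3>0\}$, and
$$
\tfrac d{dt}|z|^{-1}=1+O(\epsilon)\in[0.9,\,1.1]. \tag{B.5}
$$
In particular, after time $\sigma$, $|z|$ decreases whenever it is at least $r_2$.

Let $16r_2\le\rho\le2s$, and consider a point of $E_\rho\setminus E_{\rho/2}$. Then $\rho/2<|z(\sigma)|\le se^{-\zeta\sigma}$. For small $s$ this gives $\sigma\le\tau\le1/\rho$. Put $t_*=1/(2r_2)$, so that $\tau\le t_*/8$. By (B.5), the orbit remains near a single ray throughout $[\sigma,t_*]$, and
$$
|z(t)|\ge(2/\rho+1.1\,t)^{-1}>r_2\quad(\sigma\le t\le t_*),\qquad|z(t_*)|\le4r_2. \tag{B.6}
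$$

*Step 5: Case II, width of the arms.* Take two such orbits that start with the same $y$ and follow the same ray. By the symmetry of $P$, we may take this ray to be the positive real axis. Suppose that their first coordinates agree at time $\tau$. Their difference then lies in the cone $|(\delta_1,\delta_y)|\le|\delta_2|$ at time $\tau$.

On $[\tau,t_*]$, put $u=(|z|+|\tilde z|)/2$. Averaging the Hessian over the segment between the two orbits gives
$$
\dot\delta=-\big(\mathrm{diag}(2u,-2u,H_y)+O(\epsilon u)\big)\delta .
$$
So this cone is forward invariant, and $\frac d{dt}|\delta_2|\ge1.8\,u|\delta_2|$ in it. Using (B.6) and $1.8/1.1>3/2$, we obtain
$$
8r_2\ge|\delta_2(t_*)|\ge\big(\rho/(8r_2)\big)^{3/2}|\delta_2(\tau)| .
$$
By Fubini's theorem, the image of a slice of $E_\rho\setminus E_{\rho/2}$ under $z(0)\mapsto z(\tau)$ has area at most $C\rho\cdot r(r/\rho)^{3/2}$. The inverse map is Lipschitz by (B.3). Hence
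$$|E_\rho\setminus E_{\rho/2}|\le Cr^2(r/\rho)^{1/2}.$$
Sum this over $\rho=2^lr_2$ with $l\ge4$, and add (B.4) for $\rho=8r_2$. Since $E_\rho=B_0$ for $\rho\ge s$, we conclude that $|B_0|\le Cr^2$. ∎

## C. Proof of Lemma 4.1

**Definition of $S_v$.** Define $r$ by $v=Cr^h$, with $C$ from Lemma B.1. Let $j_0$ collect the derivatives of $f_0$ of orders $2,\dots,q$ at the origin, and let $\eta'$ be a small constant. Let $\mathcal J_r$ be the set of $j$ such that $|j-j_0|<\eta'$, $H=O\,\mathrm{diag}(\lambda)O^\top\succ0$ for some $O$ with $\|O-I\|<\eta'$, and, according to the case,

- (I) $\lambda_1\le r^{\nu-2}$, and also $|a|\le r^{\nu-3}$ if $\nu>3$;
- (II) $r/4\le\lambda_1\le\lambda_2\le r$;
- (III) $\lambda_1\le r^2$ and $|a|\le r$.

We take $e=Oe_1$. Put $\kappa'=\max\{\nu-3,0\}$ in Case I, so that $\theta=2(\nu-2)+\kappa'$. Formula (2.3) gives, in all cases,
$$\int_{\mathcal J_r}\det H\,dj\asymp r^{h\theta}. \tag{C.1}$$
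For the lower estimate, restrict $\lambda_{h+1},\dots,\lambda_d$ to fixed separated intervals near $1/d$.

In Case I, put $g(t)=f(te)$ and
$$
W_\pm=r^{1-\nu}\Big(g'(\pm r)-\sum_{l<q}g^{(l+1)}(0)\frac{(\pm r)^l}{l!}\Big).
$$
Let $\mathcal G$ be the event that $\|f-f_0\|_*<\eta/2$ and, in Case I, also $W_+<-3$ and $W_->3$. Let $S_v$ consist of those $m\in S$ for which $f(m+\cdot)$ has $j\in\mathcal J_r$ and satisfies $\mathcal G$. For small $\eta'$, Lemma B.1 applies to $f(m+O\,\cdot)$. Hence $V(m)\le v$ on $S_v$.

**Proof of (a) and (c).** Let $\mathcal B$ be the closure of the smooth functions on $U$ in $\|\cdot\|_*$. It is a separable Banach space that contains $f|_U$ almost surely. By the Fourier argument in Section 2, no nonzero continuous functional on $\mathcal B$ has zero variance. Therefore $f|_U$ has full support in $\mathcal B$.

Under $\mathbb P_j$, the field is $f^\circ+\psi_j$, where $f^\circ$ is the residual of the regression on $J(0)$ and $\psi_j$ is linear in $j$. Taking the residual is a continuous linear map, so $f_0-\psi_{j_0}$ lies in the support of $f^\circ$. For small $\eta'$ we obtain
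$$\mathbb P_j(\|f-f_0\|_*<\eta/4)\ge c\qquad(|j-j_0|\le\eta'). \tag{C.2}$$
The distribution function of this norm is log-concave [5]. By (C.2), it is therefore continuous at $\eta/2$.

In Case I, $g$ is a one-dimensional Matérn process. Put $E(u)=\exp(iu)-\sum_{l<q}(iu)^l/l!$. Rescaling the spectral integral shows that, for signs $\varsigma,\varsigma'$ and $r\to0$,
$$
\mathrm{Cov}(W_\varsigma,W_{\varsigma'})\to c\int_{\mathbb R}|u|^{1-2\nu}E(\varsigma u)\overline{E(\varsigma'u)}\,du .
$$
The integral converges because $q<\nu<q+1$. The limit matrix is nondegenerate because $E(u)$ and $E(-u)$ are linearly independent. Let $W^\infty$ be a centered Gaussian vector with this covariance.

The kernel has bounded derivatives of order $q+1$. Hence $\mathrm{Cov}(W_\pm,f(x))=O(r^{q+1-\nu})\to0$, uniformly in $x$ and $e$. By tightness, $(f|_U,W)$ converges in law to an independent pair $(f|_U,W^\infty)$. The regression coefficients on $J(0)$ converge as well. Thus, along any sequence with $r\to0$ and $j\to j_*$,
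$$
\mathbb P_j(\mathcal G)\to\mathbb P_{j_*}(\|f-f_0\|_*<\eta/2)\ \mathbb P(W_+^\infty<-3,\ W^\infty_->3)\ge c .
$$
In Cases II and III the last factor is absent. By compactness, $\mathbb P_j(\mathcal G)\ge c$ on $\mathcal J_r$ for small $r$. Now (2.2) and (C.1) prove (a).

For (c), take a second base point $x$ with $|x|\to\infty$. The covariances between the data $(f|_U,W)$ at $0$ and the corresponding data at $x$ tend to zero. For the terms involving $W$, this follows from Taylor's formula, since the Matérn kernel is smooth away from the origin and its derivatives decay. The two sets of data are therefore asymptotically independent.

Along sequences on which $j$ and $j'$ converge, the same regression argument shows that the conditional probability of $\mathcal G$ at both points, divided by $\mathbb P_j(\mathcal G)\mathbb P_{j'}(\mathcal G)$, tends to one. The joint density of $(J(0),J(x))$ converges locally uniformly to the product density. Compactness and the two-point Kac–Rice formula give (c).

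**Proof of (b).** Take $s$ from Appendix B, and $s=1$ in Case III. For $|x|>s$, the density of $(J(0),J(x))$ is uniformly bounded. By (C.1), $\iota_2(x)\le Cr^{2h\theta}\le C\iota^2$. It remains to treat close pairs.

In Case III, $f''''<0$ on $m+U$, so there are at most three critical points there.

In Case II, center the coordinates at $m\in S_v$ as in Lemma B.1. A critical point $(z,y)$ within distance $s$ satisfies $|y|\le|z|$, by (B.2). The $z$-block of its Hessian is $H_z+\nabla^2P(z)+O(\epsilon|z|)$, whose least eigenvalue is at most $r-|z|$. Hence all minima within distance $s$ lie within distance $2r$. Points of $S_v$ are $cr$-separated, because $\lambda_1\ge r/4$ and the Hessian is Lipschitz.

In both cases, each point of $S_v$ has a bounded number of neighbors in $S_v$ within distance $s$. This proves (b) in Cases II and III.

In Case I, write $x=\rho u$ with $|u|=1$ and $0<\rho\le s$, and put $\lambda=r^{\nu-2}$. Let
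$$Z=\big(\nabla f(0),\ (\nabla f(x)-\nabla f(0))/\rho\big),$$
with the extra component $\partial_u^3f(0)$ if $q=3$. Its covariance extends continuously to $\rho=0$ and is nondegenerate throughout, so it is uniformly nondegenerate.

Suppose that $0,x\in S_v$. If $q=3$, then $|\nabla^2f(0)u|\le C\rho$. So $u$ is within $C\rho$ of $\pm e$, and $|\partial_u^3f(0)|\le C\max\{r,\rho\}^{\kappa'}$. For either value of $q$, the two-point formula therefore gives
$$
\iota_2(x)\le C\rho^{-d}\max\{r,\rho\}^{\kappa'}\sup\mathbb E\big[\lambda_1(0)\lambda_1(x)\mathbf 1\{0,x\in S_v\}\mid Z\big]. \tag{C.3}
$$
Here $\lambda_1(\cdot)$ is the least Hessian eigenvalue. The supremum is over a bounded set of values of $Z$ whose gradient components are zero. We bound this expectation in two ways.

First, the function $t\mapsto\partial_u^2f(tu)$ is positive at $0$ and at $\rho$, and has integral zero on $[0,\rho]$. It thus has a negative interior minimum, where its derivative vanishes if $q=3$. In either case $\lambda_1(0)\le2\rho^{q-2}\Omega_q(\rho)$. By (2.1), the expectation is at most $C\lambda\rho^{\nu-2}$.

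Second, let $\chi$ be smooth, supported in the ball of radius $1/2$, and equal to $|\cdot|^2/2$ near the origin. The function $\psi=\rho^\nu\chi((\cdot-x)/\rho)$ has bounded norm in the Matérn reproducing kernel Hilbert space $H^{\nu+d/2}(\mathbb R^d)$. Hence $f=\xi\psi+\tilde f$, where $\xi$ is normal with variance at least $c$ and is independent of $\tilde f$. The vector $Z$ depends only on $\tilde f$, while the term $\xi\psi$ shifts $\lambda_1(x)$ by $\xi\rho^{\nu-2}$. So
$$\mathbb P(0<\lambda_1(x)\le\lambda\mid Z)\le C\lambda/\rho^{\nu-2},$$
and the expectation is at most $C\lambda^3/\rho^{\nu-2}$.

Inserting both bounds in (C.3) gives
$$
\iota_2(x)\le C\rho^{-d}\,r^{2(\nu-2)}\max\{r,\rho\}^{\kappa'}\min\{\rho/r,\ r/\rho\}^{\nu-2}.
$$
Since $\nu-2>\kappa'$, the integral over $|x|\le s$ is at most $Cr^{2(\nu-2)+\kappa'}=Cr^\theta\le C\iota$. ∎
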